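\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\SO}{SO}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Width and Order of Multisymmetric Pooling\\ for Atomistic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molecular representations are expected to be invariant, continuous, unique and cheap \citep{langer}. One design gives each of $N$ atoms $m$ invariant features and pools them by the multisymmetric power sums of order at most $k$. \citet{khorana} show that order $N$ loses no information about the features, while their network uses order $2$. We determine which pairs $(m,k)$ allow a unique representation, up to a factor $6+o(1)$ in the number of atoms. The governing quantity is
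\[
\kappa(m,k)=\binom{k+m-2}{k}-\binom{k+3}{k}.
\]
Uniqueness is impossible for every choice of continuous features unless $\kappa(m,k)\ge(1-o(1))N$, and real-analytic features attain it whenever $\kappa(m,k)>6N$. Two consequences are missed by counting dimensions. Five features per atom fail at every pooling order once $N\ge136$, whereas six succeed. At each fixed width $m\ge6$, the least order is $\Theta(N^{1/(m-2)})$, where the count predicts $N^{1/m}$. The lower bounds come from Borsuk--Ulam theorems applied to small distortions of symmetric molecules. The upper bound comes from a dimension estimate that holds for every fiber of the power-sum map. With a bounded cutoff the trade-off disappears: width $2N-6$ is then necessary at every order, even for molecules that one atom sees in full.
\end{abstract}

\section{Introduction}
Uniqueness and efficiency compete at the step where per-atom features are pooled into one vector. Wider features and higher-order pooling both retain more information, and both lengthen the output. We ask how much of each is needed. Throughout, a configuration consists of $N$ distinct points of $\R^3$, each with a type from a fixed finite set. Two configurations are \emph{congruent} if they differ by an element of $\SE(3)\times S_N$, that is, by a proper rigid motion and a relabeling.

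\paragraph{What the descriptor is.} We study the two-stage design of \citet{khorana}. Each atom $i$ receives an invariant vector $f_i\in\R^m$, and the descriptor lists the power sums $\sum_if_i^\alpha$ for $1\le|\alpha|\le k$. We call $m$ the \emph{width} and $k$ the \emph{order}. Their map $\Phi^\sharp$ takes $k=N$ and recovers the multiset of features, which reduces uniqueness to a question about the features (their Theorem~2.15 and Corollary~2.16). They note that order $N$ is sharp for the generation of multisymmetric polynomials, and that at this order any width $m\ge2$ makes the output longer than the $3N-6$ degrees of freedom. Here the features may be \emph{any} continuous invariant functions of the atom and the whole configuration. Our lower bounds therefore survive every change of radial basis, body order or network depth.

\paragraph{The cost of uniqueness.} Table~\ref{tab:summary} summarizes the answer. Well-chosen features need an order far below $N$. They also need a width and an order strictly beyond what counting dimensions suggests.

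\begin{table}[t]
\centering
\caption{Least width or order at which some continuous features determine every $N$-atom configuration up to congruence. The last row concerns configurations lying within the cutoff of one of their atoms.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
regime & dimension count & optimal value & established by\\
\midrule
any order, $N\ge136$ & $m\ge3$ & $m=6$ & Theorems~\ref{thm:five}, \ref{thm:main}\\
fixed width $m\ge6$ & $k=\Omega(N^{1/m})$ & $k=\Theta(N^{1/(m-2)})$ & Corollary~\ref{cor:rates}\\
fixed order $k$ & $m=\Omega(N^{1/k})$ & $m=\Theta(N^{1/k})$ & Corollary~\ref{cor:rates}\\
bounded cutoff, any order & $m\ge3$ & $m=\Theta(N)$ & Theorem~\ref{thm:cutoff}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sum pooling and low-dimensional invariants.} The closest earlier results concern order one, the pooling of Deep Sets \citep{zaheer}. \citet{dymgortler} and \citet{amir} show that about twice as many generic invariants as input dimensions separate all orbits. The complete point-cloud networks built on this principle have width linear in $N$: \citet{hordan24} use embedding dimension $6N+1$, and \citet{dym26} use more than $6N$ heads to separate all inputs at once. For lower bounds, \citet{joshi} and \citet[Proposition~2.13]{khorana} count dimensions. \citet{syed} use the Borsuk--Ulam theorem to show that Deep Sets on $N$ points of $\R^d$ needs width $d(N-1)$ even when the encoder may depend on the target. For the present problem we know of no earlier lower bound beyond the counts $mN\ge3N-6$ and $\binom{k+m}{k}-1\ge3N-6$.

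\paragraph{Physics-based descriptors.} A second line of work restricts the form of the features. \citet{pozdnyakov} exhibit environments that low body orders confuse. \citet{domina} use coaxial rings to defeat any fixed body order and angular resolution. \citet{hordan26} show, with a lower bound also built from rings, that separating polynomials need degree $\Theta(N^2)$ in the coordinates. On the positive side, \citet{maennel} give complete descriptors of an environment whose length is linear in the number of neighbors. These results concern how complicated the features must be. Ours concern how many there are and how they are pooled.

\subsection{Motivation and representation criteria}
We use four of the criteria discussed by \citet{langer} and \citet{khorana}.

\textbf{Invariance}~~Features are unchanged by proper rigid motions and are permuted with the atoms. We impose nothing under reflection, so scalars and pseudoscalars are both allowed.

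\textbf{Uniqueness}~~One map must separate all non-congruent pairs. This includes nearly symmetric molecules, which are where our obstructions occur.

\textbf{Continuity}~~The lower bounds assume continuity and nothing stronger. Some such assumption is needed, since a discontinuous feature can store a whole configuration in one real number.

\textbf{Efficiency}~~We measure cost by the width $m$, the order $k$ and the output length $\binom{k+m}{k}-1$. We do not bound the time needed to evaluate a feature.

\subsection{Contributions}
There are four contributions.
\begin{itemize}
\item For $N\ge136$, any five continuous features per atom take the same multiset of values on two non-congruent configurations (Theorem~\ref{thm:five}). The pair can be found arbitrarily close to a prescribed molecule with three perpendicular twofold axes.
\item Near a regular ring, two of the features can be made constant along the ring while about $N$ degrees of freedom remain. This replaces $m$ by $m-2$ in the dimension count (Theorem~\ref{thm:ring}).
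\item These two obstructions are the only ones, up to a factor $6+o(1)$ in $N$ and uniformly in $m$ and $k$ (Theorem~\ref{thm:main}). The key step is that every fiber of the power-sum map has codimension at least three per point (Theorem~\ref{thm:fiber}).
\item For features with a bounded cutoff, the width must grow linearly with the number of neighbors, whatever the order (Theorem~\ref{thm:cutoff}).
\end{itemize}

\section{Core methods and representation}
\label{sec:core}
We first set up coordinates near a symmetric molecule. We then state the two obstructions and match them. Proofs not given in this section are in Appendix~\ref{app:proofs}. The published results that we use are stated as (F1)--(F5) in Appendix~\ref{app:facts}.

\begin{remark}[Notation]
We write $P_k$ for the space of real polynomials on $\R^m$ of degree at most $k$, where $k\ge1$, and
\[
\kappa(m,k)=\binom{k+m-2}{k}-\binom{k+3}{k}.
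\]
This is positive exactly when $m\ge6$. In that case it counts the monomials of degree at most $k$ in $z_1,\dots,z_{m-2}$ that are divisible by at least one of $z_1,\dots,z_{m-5}$. The unit sphere of a Euclidean space $U$ is $S(U)$.
\end{remark}

\subsection{The data model: configurations and their distortions}

\begin{definition}[Configurations]
Fix $N\ge2$ and a finite nonempty set $\mathcal Z\subset\R$ of types. Let $\cX_N=\Conf_N(\R^3)\times\mathcal Z^N$, where $\Conf_N(\R^3)$ is the space of $N$-tuples of distinct points. An element $(Q,t,\pi)\in\SE(3)\times S_N$ sends $X=(r,Z)$ to $(r',Z')$, where $r'_{\pi(i)}=Qr_i+t$ and $Z'_{\pi(i)}=Z_i$. We write $X\cong X'$ for congruence.
\end{definition}

Let $X_0=(x,Z)$ be a non-collinear configuration with centroid $0$. Its \emph{rotation group} $\Gamma$ is the finite group of rotations that preserve it as a set of typed points. This group permutes the indices by $x_{\gamma i}=\gamma x_i$, and it acts on displacements $u\in(\R^3)^N$ by $(\gamma u)_{\gamma i}=\gamma u_i$. We remove rigid motions by the conditions of \citet{eckart}:
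\begin{equation}\label{eq:V}
V=\Big\{u\in(\R^3)^N:\ \sum_iu_i=0,\ \ \sum_ix_i\times u_i=0\Big\},\qquad X(u)=(x+u,Z).
\end{equation}
The space $V$ is the orthogonal complement of the infinitesimal rigid motions $(t+\omega\times x_i)_i$. As a representation of $\Gamma$, these motions form two copies of $\R^3$. Hence $V$ is $\Gamma$-invariant and has dimension $3N-6$. The next lemma is a standard slice statement.

\begin{lemma}[Congruence of small distortions]\label{lem:slice}
There is a ball about $0$ in $V$ on which $X(u)\cong X(u')$ holds if and only if $u'=\gamma u$ for some $\gamma\in\Gamma$.
\end{lemma}

\subsection{The pooled feature map $\Phi^f_k$}

\begin{definition}[Features, pooling and completeness]\label{def:f}
A \emph{feature map of width $m$} is a continuous map $f=(f_1,\dots,f_N)\colon\cX_N\to(\R^m)^N$ such that $f_{\pi(i)}((Q,t,\pi)\cdot X)=f_i(X)$ for all $(Q,t,\pi)\in\SE(3)\times S_N$. Its pooling of order $k$ is
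\[
\Phi^f_k(X)=\Big(\sum_{i=1}^Nf_i(X)^\alpha\Big)_{\alpha\in\mathbb N^m,\ 1\le|\alpha|\le k}.
\]
We call $f$ \emph{complete at order $k$} if $\Phi^f_k(X)=\Phi^f_k(X')$ implies $X\cong X'$.
\end{definition}

\paragraph{Width.} The first obstruction acts before pooling. Let $D_2$ be the group formed by the identity and the half-turns about the three coordinate axes.

\begin{theorem}[Five features per atom do not suffice]\label{thm:five}
Let $N\ge136$. Let $X_0$ have rotation group exactly $D_2$, with at most three atoms on the coordinate axes. For every feature map of width $m\le5$, every neighborhood of $X_0$ contains two non-congruent configurations with the same multiset of features. Hence no feature map of width at most $5$ is complete at any order.
\end{theorem}

\noindent A suitable $X_0$ exists for each such $N$, with atoms of a single type. Take the $D_2$-orbits of the points $(j,2j,3j)$ for $1\le j\le\lfloor N/4\rfloor$. Add the origin, the pair $(0,0,\pm1)$, or both, as needed. The second-moment matrix is diagonal with distinct entries, so there are no further rotational symmetries.

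The proof compares two distortions of $X_0$ through a matching of their atoms that uses different elements of $D_2$ on different orbits. It imposes $5N$ equations on a product of three spheres of total dimension about $21N/4$, and every point of this product is a non-congruent pair. The theorem rests on the inequality $21/4>5$.

\paragraph{Order.} The second obstruction arises in the pooling. A feature that has the same value at every atom contributes only that value to the power sums.

\begin{theorem}[Two features can be made constant]\label{thm:ring}
Let $N\ge3$ and $m\ge2$, and suppose that some feature map of width $m$ is complete at order $k$. Then $\binom{k+m}{k}\ge3N-5$, and for every odd prime $p\le N$,
\begin{equation}\label{eq:ring}
\binom{k+m-2}{k}\ \ge\ N-7-(m-1)(N-p).
\end{equation}
\end{theorem}

\noindent The first inequality is the usual dimension count. For the second, consider a ring of $N=p$ atoms. Making two features constant along the ring uses about $2N$ of its $3N$ degrees of freedom. The remaining ones must be recorded by power sums in only $m-2$ variables.

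\paragraph{Fibers of the pooling.} For the converse we need to know how often two lists of feature vectors have equal power sums. The generic rank of the power-sum map is the subject of the theorem of \citet{ah}. Generic information is not enough here, because Theorem~\ref{thm:ring} forces the feature vectors into special position. We need a bound on every fiber.

\begin{lemma}[Small gradient rank is rare]\label{lem:gradient}
Let $L\subseteq P_k$ be a subspace of codimension less than $\kappa(m,k)$. Then the algebraic set
\[
Y(L)=\big\{z\in\R^m:\ \dim\{\nabla p(z):p\in L\}\le5\big\}
\]
has dimension at most $m-3$.
\end{lemma}

\begin{theorem}[Every fiber has codimension three per point]\label{thm:fiber}
Let $w_1,\dots,w_b$ be nonzero reals of either sign, and suppose $\kappa(m,k)>3b$. Then every fiber of
\[
\mu_w\colon(\R^m)^b\to P_k^*,\qquad \mu_w(y)(p)=\sum_{i=1}^bw_i\,p(y_i),
\]
has dimension at most $(m-3)b$.
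\end{theorem}

\noindent The conclusion fails for $m=5$ at every order, since two coincident points with opposite weights cancel at the cost of only five conditions. Three conditions per point is exactly what we need, because each atom has three coordinates.

\paragraph{Uniqueness.} The obstructions and the fiber bound combine into the main result.

\begin{theorem}[The trade-off between width and order]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $N\ge2$ and $\kappa(m,k)>6N$, then some real-analytic feature map of width $m$ is complete at order $k$.
\item[(ii)] There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and all $m,k$. If some feature map of width $m$ is complete at order $k$, then $\kappa(m,k)\ge N-3N^{3/4}$.
\end{enumerate}
\end{theorem}

\noindent For (i) we apply a generic polynomial to a complete description of the molecule as seen from each atom. This follows the pattern of the delay-embedding theorems of \citet{takens} and \citet{sauer}, with symmetric molecules in the role of periodic orbits. The use of homogeneity to save one dimension is familiar from phase retrieval \citep{balan}.

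\begin{proof}
Steps 1--4 prove (i), and Step 5 proves (ii). The sets in Steps 2--4 are semialgebraic, and we count their dimensions by (F1).

\emph{Step 1 (a family of feature maps).} For $X=(r,Z)$ with centroid $\bar r$, put $R(X)=(\sum_i\norm{r_i-\bar r}^2)^{1/2}>0$. Let $\hat X$ be the configuration with positions $(r_i-\bar r)/R(X)$ and the same types. The compact group $\SO(3)\times S_N$ acts linearly on triples $(r,Z,e)\in\R^{3N}\times\R^N\times\R^N$. By (F2), some invariant polynomial map $\Theta$ into a space $\R^n$ separates its orbits. Set $\theta_i(X)=\Theta(\hat X,e_i)$, where $e_i$ is the $i$th basis vector. Then $\theta_i(X)=\theta_j(X')$ exactly when a rotation and a relabeling take $\hat X$ to $\hat X'$ and $i$ to $j$.

Let $\cP$ be the space of polynomial maps $\varphi\colon\R^n\to\R^m$ of degree at most $2N-1$. Such a map can take arbitrary values at any $2N$ distinct points. Each $\varphi\in\cP$ defines a real-analytic feature map
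\[
f_i(X)=R(X)\,\varphi(\theta_i(X)).
\]
We show that it is complete at order $k$ for almost every $\varphi$. Each power sum is homogeneous under dilation, so it suffices to consider pairs with $R(X)=1$ and $R(X')=\lambda>0$.

\emph{Step 2 (three parameters per distinct atom).} Let $w=(w_1,\dots,w_a)$ be positive integers with sum $N$. Let $\mathcal A_w\subset(\R^n)^a$ consist of the tuples $\eta$ that list, for some $X$, the distinct values among $\theta_1(X),\dots,\theta_N(X)$, with multiplicities $w$. We claim that $\dim\mathcal A_w\le3a-1$.

Two atoms have the same value of $\theta$ exactly when a rotational symmetry of $\hat X$ takes one to the other. The $a$ classes are thus the orbits of a finite group $\Gamma\subset\SO(3)$ of order at most $N!$. (For a collinear configuration, take the trivial group or the group generated by a half-turn.) There are finitely many such groups up to conjugacy, and $\theta$ is invariant under rotation. Up to finitely many choices, we may therefore fix $\Gamma$, its action on the indices, and $Z$. The equations $r_{\gamma i}=\gamma r_i$ then define a linear space of dimension at most $3a$, and $\hat X$ lies on its unit sphere. The claim follows.

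\emph{Step 3 (different shapes).} Suppose $\hat X\not\cong\hat X'$. Let $\eta\in\mathcal A_w$ and $\eta'\in\mathcal A_{w'}$ be the corresponding tuples, of lengths $a$ and $a'$. Put $b=a+a'\le2N$. The $b$ entries of $\eta$ and $\eta'$ are all distinct, so the linear map
\[
\cP\to(\R^m)^b,\qquad\varphi\mapsto\big(\varphi(\eta_1),\dots,\varphi(\eta_a),\lambda\varphi(\eta'_1),\dots,\lambda\varphi(\eta'_{a'})\big)
\]
is onto. The pooled vectors of $X$ and $X'$ agree exactly when the image of $\varphi$ lies in the zero fiber of $\mu_{(w,-w')}$. Since $\kappa(m,k)>6N\ge3b$, Theorem~\ref{thm:fiber} shows that these $\varphi$ form a set of codimension at least $3b$. By Step 2, the triple $(\eta,\eta',\lambda)$ ranges over a set of dimension at most
\[
(3a-1)+(3a'-1)+1=3b-1.
\]
Hence the $\varphi$ that fail on some pair of this kind form a set of positive codimension.

\emph{Step 4 (the same shape at two sizes).} Suppose $\hat X\cong\hat X'$ and $\lambda\ne1$. The power sum of index $\alpha$ for $X'$ is $\lambda^{|\alpha|}$ times that for $X$. If the pooled vectors agree, they are therefore zero. This places $(\varphi(\eta_1),\dots,\varphi(\eta_a))$ in one fixed fiber of $\mu_w$, which is a condition of codimension at least $3a$ on $\varphi$. Since $\dim\mathcal A_w\le3a-1$, the failing $\varphi$ again form a set of positive codimension. There are finitely many choices of $w$ and $w'$, so (i) follows.

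\emph{Step 5 (necessity).} Let $N$ be large. Theorem~\ref{thm:five} gives $m\ge6$. Put $C=\binom{k+m-2}{k}$. We first show that
\begin{equation}\label{eq:C}
C\ge N-7-2N^{0.525}\log_2N.
\end{equation}
We may assume $C<N-2$. The first bound of Theorem~\ref{thm:ring} then gives
\[
3C<\binom{k+m}{k}=C\,\frac{(k+m)(k+m-1)}{m(m-1)}\le C\Big(1+\frac{k}{m-1}\Big)^2,
\]
so $k>(m-1)/2$. Thus $N>C\ge2^{\min(k,m-2)}\ge2^{(m-1)/2}$, and $m-1\le2\log_2N$. By (F5) there is an odd prime $p\le N$ with $N-p\le N^{0.525}$. Now \eqref{eq:ring} gives \eqref{eq:C}.

Finally, $m\ge6$ implies $C\ge\binom{k+4}{4}$, and so $\binom{k+3}{3}\le\frac16(24C)^{3/4}\le2C^{3/4}$. Therefore $\kappa(m,k)\ge C-2C^{3/4}$. The right side is increasing for $C\ge6$, so \eqref{eq:C} yields (ii).
\end{proof}

\noindent For fixed $m\ge6$ we have $\kappa(m,k)\sim k^{m-2}/(m-2)!$ as $k\to\infty$. For fixed $k$ we have $\kappa(m,k)\sim m^k/k!$ as $m\to\infty$. This gives the optimal rates.

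\begin{corollary}[Optimal rates]\label{cor:rates}
For $N\ge136$, the least width that is complete at some order is exactly $6$. At fixed width $m\ge6$, the least order that allows completeness is $\Theta(N^{1/(m-2)})$, and the least output length is $\Theta(N^{m/(m-2)})$. At fixed order $k$, the least width is $\Theta(N^{1/k})$.
\end{corollary}

\noindent At width $m$, the map $\Phi^\sharp$ has length $\Theta(N^m)$. With the best features this drops to $\Theta(N^{3/2})$ at width six and to $\Theta(N^{7/5})$ at width seven. It is never linear at a fixed width.

\begin{remark}[Parity grading]
The features in (i) have no definite parity. Splitting each into its even and odd parts under reflection gives a parity-graded map of width $2m$. This map is complete at the same order, because the original features are linear functions of the new ones. The lower bounds apply to graded maps as they stand.
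\end{remark}

\subsection{Features with a bounded cutoff}
The features above let every atom see the whole molecule, so the atoms can share the work of describing it. A cutoff prevents this. Call $f$ \emph{local}, with cutoff $r_c$, if $f_i(X)$ depends only on $Z_i$ and on the set $\{(r_j-r_i,Z_j):0<\norm{r_j-r_i}<r_c\}$. Local features cannot locate two distant fragments relative to each other. To exclude that trivial failure, let $\mathcal C_N$ be the set of configurations in which some atom is at distance less than $r_c$ from all the others.

\begin{theorem}[A cutoff forces linear width]\label{thm:cutoff}
Let $N\ge4$. A local feature map that is complete on $\mathcal C_N$ at some order has width at least $2N-6$. Width $6N-5$ suffices. Moreover, for an absolute constant $c>0$, width at least $3N/2-5$ is still necessary when all interatomic distances are required to exceed $c\,r_cN^{-1/3}$.
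\end{theorem}

\noindent The upper bound is the known generic-projection argument \citep{dymgortler,maennel}, and we include it for comparison. \citet{khorana} ask whether their local map can be made fully complete. Theorem~\ref{thm:cutoff} rules this out at every fixed width, even on $\mathcal C_N$ and even with unbounded body order. At minimum separation $\delta$, the width must be $\Omega((r_c/\delta)^3)$.

\section{Numerical values of the bounds}
We ran no experiments. Table~\ref{tab:numbers} evaluates Theorem~\ref{thm:ring}, with $p=997$ and $p=999983$, and Theorem~\ref{thm:main}(i). For a thousand atoms and seven features per atom, the best possible order lies between $8$ and $13$, against the order $1000$ used by $\Phi^\sharp$.

\begin{table}[h]
\centering
\caption{Bounds on the least order at a given width, and on the least width at a given order.}
\label{tab:numbers}
\begin{tabular}{rllrrr}
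\toprule
$N$ & given & minimized & dimension count & necessary & sufficient\\
\midrule
$10^3$ & $m=6$ & $k$ & $8$ & $10$ & $19$\\
$10^3$ & $m=7$ & $k$ & $7$ & $8$ & $13$\\
$10^3$ & $k=2$ & $m$ & $76$ & $76$ & $111$\\
$10^6$ & $m=6$ & $k$ & $33$ & $68$ & $109$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
Output length overstates what a pooled descriptor can determine. Power sums of order $k$ in $m$ features have about $\binom{k+m}{k}$ entries, but the number of atoms they can handle is proportional to $\kappa(m,k)$. Distortions of rings account for the loss of two features. Distortions of molecules with three twofold axes account for the failure at width five. Theorem~\ref{thm:fiber} shows that nothing else is lost beyond a constant factor.

The results have limits. The factor six between the two halves of Theorem~\ref{thm:main} remains open, as does the least width for small $N$. The upper bound uses generic polynomials of high degree, and it gives no guarantee on running time or conditioning. The lower bounds produce exact collisions but do not say how often data come near them. The width and order obstructions also use many atoms of equal type. Finally, Theorem~\ref{thm:cutoff} treats features computed from a single cutoff ball. It would be useful to know how many rounds of message passing restore the trade-off between width and order.

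\appendix
\section{Appendix}

\subsection{Results used from the literature}
\label{app:facts}
Besides the classical Borsuk--Ulam theorem and mod $2$ intersection theory, we use the following.
\begin{enumerate}
\item[(F1)] Sets defined from semialgebraic sets by Boolean operations and projections are semialgebraic. A semialgebraic map does not increase dimension. If all its fibers have dimension at most $e$, the dimension of its domain exceeds that of its image by at most $e$. A discrete semialgebraic set is finite, and a semialgebraic set of dimension at least $n$ contains a smooth $n$-dimensional submanifold \citep[Chapters 2 and 9]{bcr}.
\item[(F2)] The orbits of a compact group acting linearly on a finite-dimensional real vector space are separated by finitely many invariant polynomials. For $S_N$ acting on $(\R^m)^N$, the power sums of order at most $N$ suffice \citep{weyl}.
\item[(F3)] Let $p$ be an odd prime, let $\mathbb Z/p$ act freely and orthogonally on $S^n$, and let $F\colon S^n\to\R^d$ be continuous. The set of points on whose orbit $F$ is constant has covering dimension at least $n-(p-1)d$ \citep{munkholm}.
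\item[(F4)] If a compact metric space has a continuous map to $\R^d$ with finite fibers, then its covering dimension is at most $d$ \citep[Theorem VI.7]{hw}.
\item[(F5)] For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime \citep{bhp}.
\end{enumerate}

\subsection{Proofs for Section~\ref{sec:core}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
The configuration $X(\gamma u)$ is a rotated and relabeled copy of $X(u)$, which gives one direction. Suppose the other fails on every ball. Then there are $u_n,u'_n\to0$ in $V$ with $X(u_n)\cong X(u'_n)$ and $u'_n\notin\Gamma u_n$. Both centroids are $0$, so the congruence consists of a rotation $Q_n$ and a relabeling. Along a subsequence the relabeling is constant and $Q_n$ converges. The limit preserves $X_0$, so it is some $\gamma\in\Gamma$, and the relabeling is $i\mapsto\gamma i$.

Replace $u_n$ by $\gamma u_n$ and $Q_n$ by $Q_n\gamma^{-1}$. Then $x_i+u'_{n,i}=Q_n(x_i+u_{n,i})$ for all $i$, where $Q_n\to I$ and $Q_n\ne I$. Let $Q_n$ have angle $t_n\to0$ and unit axis $\omega_n$, and pass to a subsequence with $\omega_n\to\omega$. The second condition in \eqref{eq:V}, applied to $u'_n-u_n$, reads
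\[
\sum_ix_i\times(Q_n-I)(x_i+u_{n,i})=0.
\]
Dividing by $t_n$ and passing to the limit gives $\sum_ix_i\times(\omega\times x_i)=0$. Its inner product with $\omega$ is $\sum_i\norm{\omega\times x_i}^2=0$. So $X_0$ is collinear, a contradiction.
\end{proof}

Theorem~\ref{thm:five} needs a Borsuk--Ulam theorem for a product of spheres. Statements of this kind are known \citep{fh,ramos,chan}, and we include the usual parity proof. Let $G=(\mathbb Z/2)^3$ have ordered generators $t_1,t_2,t_3$. The \emph{level} of a nontrivial character $\chi\colon G\to\{\pm1\}$ is the least $j$ with $\chi(t_j)=-1$. A real representation has level $j$ if it is a sum of characters of level $j$.

\begin{lemma}[Zeros on a product of three spheres]\label{lem:BU}
For $j=1,2,3$, let $U_j$ and $W_j$ be orthogonal representations of level $j$ with $\dim W_j<\dim U_j$. Every continuous equivariant map $S(U_1)\times S(U_2)\times S(U_3)\to W_1\oplus W_2\oplus W_3$ has a zero.
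\end{lemma}

\begin{proof}
Put $n_j=\dim W_j$. Passing to subrepresentations, assume $\dim U_j=n_j+1$. Let $M$ be the product of spheres and $W=\bigoplus_jW_j$. A nontrivial element of $G$ whose last generator is $t_j$ acts on $U_j$ as $-1$, so $G$ acts freely on $M$. Equivariant maps are therefore sections of the vector bundle $(M\times W)/G$ over the closed manifold $M/G$. Its rank equals the dimension of the base. It suffices to find one smooth section with exactly one zero, and that zero transverse. The mod $2$ Euler number is then $1$, so every continuous section vanishes somewhere.

Choose orthonormal coordinates $z_{j,0},\dots,z_{j,n_j}$ on $U_j$, and coordinates indexed by $1,\dots,n_j$ on $W_j$, each transforming by a character. The product of two characters of level $j$ is trivial on $t_1,\dots,t_j$. Every such character is a product of some of the characters of the $z_{j',0}$ with $j'>j$. Hence, for $1\le l\le n_j$, there is a set $J(j,l)\subseteq\{j+1,\dots,3\}$ such that
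\[
z_{j,l}\prod_{j'\in J(j,l)}z_{j',0}
\]
transforms like the $l$th coordinate of $W_j$. These monomials define an equivariant map $M\to W$. Solving for $j=3,2,1$ in turn shows that its zeros are the eight points with all $z_{j,0}=\pm1$. They form one orbit. At each of them the $z_{j,l}$ with $l\ge1$ are local coordinates, and the Jacobian is diagonal with entries $\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Appending zero features, assume $m=5$. Write $D_2=\{1,g,h,gh\}$. The atoms off the axes form $q=\lfloor N/4\rfloor\ge34$ orbits of size four. Let $W=(\R^5)^N$, with $D_2$ permuting the indices. For small $u\in V$ put $F(u)=f(X(u))\in W$. By Definition~\ref{def:f}, $F(\gamma u)=\gamma F(u)$ for $\gamma\in D_2$.

\emph{Step 1 (the matching).} Put
\[
s=\Big\lceil\frac{2N+7}{10}\Big\rceil,\qquad q_g=\Big\lfloor\frac{3q-3}{5}\Big\rfloor,\qquad q_h=s-q_g.
\]
Then $8q<10s\le2N+16\le8q+22$, so $q_h\ge0$ and $s\le q$. Define a permutation $\pi$ of the atoms to act as $g$ on $q_g$ of the orbits of size four, as $h$ on $q_h$ others, and as the identity on all remaining atoms. It is an involution and commutes with $D_2$. Consider
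\[
E(u,u')=F(u)-\pi F(u').
\]
At a zero of $E$, the configurations $X(u)$ and $X(u')$ have the same multiset of features.

Let $G=\langle\tau\rangle\times D_2$, where $\tau$ has order two. On $V\oplus V$, let $D_2$ act diagonally and let $\tau$ exchange the summands. On $W$, let $\tau$ act as $-\pi$. Since $E(u',u)=-\pi E(u,u')$, the map $E$ is $G$-equivariant. Order the generators as $(t_1,t_2,t_3)=(\tau,h,g)$.

\emph{Step 2 (the three spheres).} The following subspaces of $V\oplus V$ have levels $1$, $2$ and $3$:
\[
U_1=\{(v,-v)\},\qquad U_2=\{(v,v):hv=-v\},\qquad U_3=\{(v,v):hv=v,\ gv=-v\}.
\]
The displacements of one orbit of size four form three copies of the regular representation of $D_2$. The rigid motions contain each nontrivial character twice. So each nontrivial character occurs in $V$ at least $3q-2$ times, and
\[
\dim U_1=3N-6,\qquad\dim U_2\ge6q-4,\qquad\dim U_3\ge3q-2.
\]

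\emph{Step 3 (the equations).} The part of $W$ of level $1$ is $\{y:\pi y=y\}$. Its complement $\{y:\pi y=-y\}$ is supported on the $s$ orbits moved by $\pi$. On an orbit where $\pi=g$, each feature contributes the two characters of $D_2$ with $\chi(g)=-1$. One has level $2$ and the other has level $3$. On an orbit where $\pi=h$, each feature contributes the two characters with $\chi(h)=-1$, both of level $2$. Thus $W=W_1\oplus W_2\oplus W_3$, with no trivial summand. Using $3q-7\le5q_g\le3q-3$ and $q\ge34$, we get
\begin{align*}
\dim W_1&=5(N-2s)\le3N-7,\\
\dim W_2&=5(q_g+2q_h)=10s-5q_g\le5q+29\le6q-5,\\
\dim W_3&=5q_g\le3q-3.
\end{align*}
Apply Lemma~\ref{lem:BU} to $(\xi_1,\xi_2,\xi_3)\mapsto E(\varepsilon(\xi_1+\xi_2+\xi_3))$, where $\varepsilon>0$ is as small as we please. It gives a zero of $E$ of the form
\[
u=v_1+v_2+v_3,\qquad u'=-v_1+v_2+v_3.
\]
Here $v_1,v_2,v_3$ are nonzero, and $hv_2=-v_2$, $hv_3=v_3$, $gv_3=-v_3$.

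\emph{Step 4 (the pair is not congruent).} Otherwise Lemma~\ref{lem:slice} gives $\gamma\in D_2$ with $u'=\gamma u$. Since $\gamma^2=1$, it fixes $u+u'=2(v_2+v_3)$. It preserves both eigenspaces of $h$, so it fixes $v_2$ and $v_3$ separately. Fixing $v_3$ forces $\gamma\in\{1,h\}$, and fixing $v_2$ then forces $\gamma=1$. So $u=u'$, contrary to $v_1\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Let $f$ be complete at order $k$. Let $X_0$ consist of atoms of one type: a regular $p$-gon, and $N-p$ further atoms on its axis. Place the centroid at $0$. By Lemma~\ref{lem:slice}, the map $u\mapsto\Phi^f_k(X(u))$ has finite fibers on a small closed ball in $V$. By (F4), $\binom{k+m}{k}-1\ge3N-6$. This is the first inequality. The second is trivial for $N\le7$, so assume $N>7$.

\emph{Step 1 (a sphere with a free action).} The rotations of the polygon form a group $\mathbb Z/p$. The displacements fixed by this group have dimension $3+(N-p)$. Two of these dimensions are rigid motions, namely translation along the axis and rotation about it. The orthogonal complement $V'$ of the fixed subspace in $V$ therefore has dimension
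\[
(3N-6)-(N-p+1)=2N+p-7.
\]
Since $p$ is prime, the group acts freely on a small sphere about $0$ in $V'$.

\emph{Step 2 (making two features constant).} Fix an atom $i_0$ of the polygon. Let $F(u)\in\R^2$ be the first two coordinates of $f_{i_0}(X(u))$. We have $f_{i_0}(X(\gamma u))=f_{\gamma^{-1}i_0}(X(u))$. So $F$ is constant on the orbit of $u$ exactly when all atoms of the polygon in $X(u)$ share their first two features. By (F3), these $u$ form a compact subset $\Omega$ of the sphere with
\[
\dim\Omega\ge(2N+p-8)-2(p-1)=2N-p-6.
\]

\emph{Step 3 (counting what the pooling retains).} For $u\in\Omega$, record the following:
\begin{itemize}
\item the two shared values;
\item the $\binom{k+m-2}{k}-1$ power sums of orders $1$ to $k$, over the polygon, of the other $m-2$ features;
\item all $m(N-p)$ features of the axial atoms.
\end{itemize}
These numbers are continuous in $u$ and determine $\Phi^f_k(X(u))$. They therefore define a map on $\Omega$ with finite fibers. By (F4),
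\[
2N-p-6\le\binom{k+m-2}{k}+1+m(N-p),
\]
which rearranges to \eqref{eq:ring}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
The hypothesis forces $\kappa(m,k)>0$, so $m\ge6$. Suppose $\dim Y(L)\ge m-2$. By (F1), $Y(L)$ contains a smooth submanifold $M$ of dimension $m-2$ on which the space $\{\nabla p(z):p\in L\}$ has constant dimension. Its orthogonal complement $K(z)$ varies continuously on $M$ and has dimension at least $m-5$. Translate so that $0\in M$. Let $T$ be the tangent space of $M$ at $0$, and fix a subspace $K\subseteq K(0)$ of dimension $m-5$.

\emph{Step 1 (passing to lowest-order terms).} Let $0\ne p\in L$, and let $p_0$ be its nonzero homogeneous part of lowest degree $d$. We claim that $\partial_vp_0$ vanishes on $T$ for each $v\in K$. This is clear for $d=0$. Otherwise, given $a\in T$, choose a curve $z(t)=ta+o(t)$ in $M$ and vectors $v(t)\in K(z(t))$ tending to $v$. Then
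\[
0=t^{1-d}\,\partial_{v(t)}p(z(t))\longrightarrow\partial_vp_0(a)\qquad(t\to0),
\]
which proves the claim. The parts $p_0$ span the graded space associated with the filtration of $L$ by order of vanishing at $0$, and this space has dimension $\dim L$. Hence the codimension of $L$ is at least the rank of the linear map
\[
\Lambda\colon p\mapsto\big(\partial_vp|_T\big)_{v\in K}\qquad\text{on }P_k.
\]

\emph{Step 2 (the rank of $\Lambda$).} Put $s=\dim(K\cap T)$ and $e=m-5-s$, so that $0\le e\le2$. Choose linear coordinates in which $T=\{z_{m-1}=z_m=0\}$ and $K$ is spanned by the coordinate directions $1,\dots,s$ and $m-2+j$ for $1\le j\le e$. Consider the polynomials
\[
p=q_0+\sum_{j=1}^ez_{m-2+j}\,q_j,\qquad q_0,\dots,q_e\in\R[z_1,\dots,z_{m-2}].
\]
Here $q_0$ is a combination of monomials of degree at most $k$, each divisible by one of $z_1,\dots,z_s$. For $j\ge1$, the polynomial $q_j$ has degree at most $k-1$. On $T$ we have $\partial_{m-2+j}\,p=q_j$, and $\partial_ip=\partial_iq_0$ for $i\le s$. So $\Lambda$ is injective on this space of polynomials.

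Every monomial counted by $\kappa(m,k)$ is either allowed in $q_0$ or divisible by one of $z_{s+1},\dots,z_{s+e}$. For each $j$, the number divisible by $z_{s+j}$ equals the dimension of the space of choices of $q_j$. Thus $\Lambda$ has rank at least $\kappa(m,k)$, contrary to the hypothesis on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fiber}]
Let $\Sigma$ be a fiber of $\mu_w$. Given $y\in\Sigma$, call a set $B\subseteq\{1,\dots,b\}$ \emph{free} if there are six-element sets $J_i\subseteq\{1,\dots,m\}$, for $i\in B$, such that the functionals
\[
p\mapsto\partial_cp(y_i)\qquad(i\in B,\ c\in J_i)
\]
are linearly independent on $P_k$. Choose a free set $B$ of maximum size. Then choose a free set $B'$ of maximum size among those disjoint from $B$. Thus $|B'|\le|B|$ and $|B'|\le b/2$.

There are finitely many possibilities for $B$, $B'$ and their sets $J_i$. It therefore suffices to bound the dimension of the semialgebraic set $\Sigma'\subseteq\Sigma$ on which one fixed choice is valid.

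\emph{Step 1 (each remaining point loses three dimensions).} Let $L\subseteq P_k$ be the common kernel of the functionals attached to $B'$. It depends only on $(y_i)_{i\in B'}$, and its codimension is $6|B'|\le3b<\kappa(m,k)$. Let $i\notin B\cup B'$. If the gradients at $y_i$ of the members of $L$ spanned six or more dimensions, then six of the functionals $p\mapsto\partial_cp(y_i)$ would be independent on $L$. The set $B'\cup\{i\}$ would then be free, contrary to the choice of $B'$. So $y_i\in Y(L)$, and $\dim Y(L)\le m-3$ by Lemma~\ref{lem:gradient}.

\emph{Step 2 (each point of $B$ loses six dimensions).} Let $\Pi$ be the projection that forgets the coordinates $y_{i,c}$ with $i\in B$ and $c\in J_i$. The partial derivatives of $\mu_w$ in these coordinates are the functionals $p\mapsto w_i\,\partial_cp(y_i)$. They are independent at every point of $\Sigma'$. So, with the other coordinates held fixed, $\mu_w$ is locally injective near each such point. Since $\mu_w$ is constant on $\Sigma'$, the fibers of $\Pi|_{\Sigma'}$ are discrete, and hence finite.

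\emph{Step 3 (conclusion).} By Step 2, $\dim\Sigma'=\dim\Pi(\Sigma')$. Project $\Pi(\Sigma')$ further to the points indexed by $B'$, and bound the fibers by Step 1. By (F1),
\begin{align*}
\dim\Sigma'&\le m|B'|+(m-6)|B|+(m-3)\big(b-|B|-|B'|\big)\\
&=(m-3)b-3\big(|B|-|B'|\big)\ \le\ (m-3)b.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
Rescale so that $r_c=1$. For the lower bounds, use atoms of one type.

\emph{Step 1 (a hinge that one atom sees).} Let $g$ be the half-turn about the third axis. Place a \emph{center} at $0$ and a \emph{leaf} at $(0.3,0,-0.4)$. Place a $g$-invariant \emph{cluster} $a_1,\dots,a_n$ of $n=N-2$ atoms in the open ball of radius $0.1$ about $(0,0,0.7)$, with $n_0$ of them on the axis. The center is within the cutoff of every atom. The leaf is outside the cutoff of every cluster atom.

Let $U$ be the space of displacements $u$ of the cluster with $gu=-u$ and $\sum_ju_j=0$. The condition $gu=-u$ leaves three dimensions for each off-axis pair and two for each axial atom. It also makes $\sum_ju_j$ perpendicular to the axis. Hence
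\[
\dim U=\frac{3n+n_0}{2}-2.
\]
For small $u\in U$, write $X(u)\in\mathcal C_N$ for the displaced configuration.

\emph{Step 2 (a collision).} The half-turn fixes the center and carries the cluster of $X(u)$ to that of $X(-u)$. By locality, the two clusters have the same multiset of features. The leaf sees only the center, so its feature is also unchanged. The difference between the features of the center in $X(u)$ and $X(-u)$ is a continuous odd function of $u$. If $m<\dim U$, the Borsuk--Ulam theorem gives a zero on every small sphere in $U$. There, $X(u)$ and $X(-u)$ have the same multiset of features.

\emph{Step 3 (the pair is not congruent).} A congruence must fix the center, which is the only atom within the cutoff of all the others. It must fix the leaf, which is the atom nearest the center. It then fixes the centroid of the cluster, a nonzero point of the axis that does not depend on $u$. A rotation fixing two independent vectors is the identity. So $\{a_j+u_j\}=\{a_j-u_j\}$, which is impossible for small $u\ne0$.

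Completeness thus requires $m\ge\dim U$. Taking $n_0=n$ gives $m\ge2N-6$. Alternatively, choose the cluster from a $g$-invariant cubic grid through $(0,0,0.7)$, with spacing a small constant times $N^{-1/3}$. This gives $m\ge3n/2-2=3N/2-5$ under the stated separation.

\emph{Step 4 (the upper bound).} For $j\ne i$ put
\[
y_{ij}=\max(0,1-\norm{r_j-r_i})\,\big(1,\ r_j-r_i,\ Z_j\big)\in\R^5.
\]
This vector is zero outside the cutoff, and inside the cutoff it determines $r_j-r_i$ and $Z_j$. By (F2), choose an invariant polynomial map that separates the $\SO(3)\times S_{N-1}$-orbits of $(Z_i,(y_{ij})_{j\ne i})$. It defines a local feature map whose values form a semialgebraic set of dimension at most $3N-3$.

The nonzero differences of these values form a set of dimension at most $6N-6$. The linear maps to $\R^{6N-5}$ that annihilate a given nonzero vector have codimension $6N-5$. By (F1), some linear map annihilates none of the differences. Composing with it gives a local feature map of width $6N-5$ whose value at an atom determines that atom's environment up to rotation. By (F2), pooling of order $N$ recovers the multiset of environments. For a configuration in $\mathcal C_N$, one of these environments is the whole configuration.
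\end{proof}

\end{document}
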